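\documentclass{autart}
\usepackage{amsmath,amssymb}

\newcommand{\Sp}{\mathbf{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{definition}{\bf Definition}[section]

\begin{document}
\begin{frontmatter}

\title{Generic frequency synchronization of the strongly coupled high-dimensional Kuramoto model, and its chaotic exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong coupling is known to keep non-identical Kuramoto oscillators on the unit sphere of $\mathbf{R}^n$ close together. We determine how they move in the long run, for $n\ge3$, generic frequency matrices and any digraph with at least two root nodes. For all sufficiently large gains, almost every solution starting in a cap of fixed radius less than $\pi/2$ converges exponentially to the same limit cycle or, for odd $n$, possibly to the same antipodal pair of equilibria. An explicit rule tells which eigenfrequency of the mean frequency matrix survives. On undirected trees and on complete graphs with equal weights, the restriction to a cap is unnecessary. The mutual distances oscillate on the cycle, so phase locking generically fails for even $n$. Genericity cannot be dropped: up to a time scale, every odd polynomial vector field on the sphere is the strong-coupling limit of the collective motion on some unweighted tree. For $n\ge4$, this gives fixed networks that have a chaotic attractor for every sufficiently large gain.
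\end{abstract}
\end{frontmatter}

\section{Introduction}
A basic property of the Kuramoto model \cite{kuramoto} is that oscillators with different natural frequencies adopt a common one when they are coupled strongly and start close enough together \cite{dorfler}. Its high-dimensional version \cite{olfati,lohe2009}, also called the Lohe model, is
\begin{equation}\label{model}
\dot r_i=\Omega_ir_i+k\sum_{j=1}^m a_{ij}\big(r_j-(r_i^\T r_j)r_i\big),\quad i=1,\dots,m.
\end{equation}
Here $r_i$ is a unit vector in $\mathbf{R}^n$, the frequency matrix $\Omega_i$ is skew-symmetric, $k>0$ is the gain, and the $a_{ij}\ge0$ are the weights of a digraph. The classical model is the case $n=2$.

Much is known for identical oscillators. They synchronize almost globally on connected undirected graphs if $n\ge3$ \cite{markdahl2018}. On a digraph with a spanning tree they synchronize from any open hemisphere \cite{lageman}, and Zhang and Zhu \cite{zhang} showed that the convergence is exponential by means of a Riccati equation for the errors $1-r_i^\T r_j$. At the end of \cite{zhang} they ask how frequency synchronization should be extended to high dimensions. Their equation does not close for non-identical oscillators, because of the additional terms $r_i^\T(\Omega_i-\Omega_j)r_j$. Nor is it clear what the common frequency should be, since each oscillator has $\lfloor n/2\rfloor$ frequencies.

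For general $\Omega_i$, the available results concern practical synchronization, that is, smallness of the errors \cite{chi,choi,markdahl2021}. On strongly connected digraphs, the errors can tend to zero exactly when the $\Omega_i$ agree on a nonzero common invariant subspace \cite{shi}. Phase locking has been proved for related models in which the heterogeneity respects a large symmetry group: models with scalar frequency differences \cite{kimpark,antonelli}, models on Lie groups \cite{ryoo}, and models on Stiefel manifolds with frequencies acting from the right \cite{kimshim}. Infinite all-to-all populations are studied in \cite{chandra,tanaka}. The closest precedent of our selection rule is due to Tanaka \cite{tanaka}. For a solvable infinite population on a complex sphere, he obtained a Stuart--Landau type equation in which only the limit cycle of the dominant eigenvalue is stable. Strongly coupled networks are also known to follow approximately the average of their vector fields \cite{panteley,lee}. For (\ref{model}), however, this average is a rigid rotation, which selects no attractor. We know of no earlier result that determines the long-time motion of (\ref{model}) on finite networks with general frequency matrices.

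This paper answers the question of \cite{zhang} for strong coupling and $n\ge3$. The answer has two parts.

First, suppose that the digraph has at least two root nodes and that the $\Omega_i$ lie in an explicit open set of full measure. Once the oscillators have gathered, their disagreement damps all but one of the rotation modes of a weighted mean $\bar\Omega$ of the $\Omega_i$. For almost every such solution, the survivor is the mode on which they disagree least (Theorems \ref{thm2} and \ref{thm3}). Identical oscillators, by contrast, keep all their frequencies. The gain required depends on the digraph and on the matrices.

Second, no such conclusion holds for all matrices. Up to a time scale, every odd polynomial vector field on the sphere is the limit, as $k\to\infty$, of the collective motion of a fixed network on an unweighted tree (Theorem \ref{thm4}). Complete graphs approximate every odd vector field if the matrices may vary with the ratio $k/\max_i\|\Omega_i\|$ (Theorem \ref{thm5}). Hence, for $n\ge4$, chaotic attractors occur however large this ratio is (Theorem \ref{thm6}).

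The proofs use invariant manifold theory \cite{fenichel,hps}, which was applied to consensus on spheres in \cite{lageman}, together with averaging. The second part follows the general strategy of realizing jets of vector fields on an invariant manifold, known from parabolic equations \cite{polacik}.

Section 2 collects the cited tools and states the problem. The main results are proved in Section 3 and illustrated in Section 4. Section 5 concludes the paper.

\section{Preliminaries and Problem Statement}
Throughout, $n\ge3$, $m\ge2$, $\Sp$ is the unit sphere of $\mathbf{R}^n$, and $P(x)=I-xx^\T$. Measure on $\Sp^m$ means normalized volume. The digraph $\mathcal{G}$ has an edge from $j$ to $i\ne j$ when $a_{ij}>0$, and $a_{ii}=0$. It is undirected if $a_{ij}=a_{ji}$. A \emph{root node} is a node from which all other nodes can be reached. We always assume that there is one, which means that $\mathcal{G}$ has a spanning tree. The Laplacian $L=(l_{ij})$ has entries $l_{ij}=-a_{ij}$ for $i\neq j$ and $l_{ii}=\sum_ja_{ij}$.

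\begin{lemma}[see \cite{bullo}]\label{lemL}
Zero is a simple eigenvalue of $L$, and all other eigenvalues have positive real parts. The vector $\beta$ with $\beta^\T L=0$ and $\sum_i\beta_i=1$ is nonnegative, and $\beta_i>0$ exactly when $i$ is a root node.
\end{lemma}

Following \cite{zhang}, let $e_{ij}=\frac12\|r_i-r_j\|^2$ and $\alpha_i=\sum_ja_{ij}e_{ij}$. With $W_i=\Omega_i/k$ and the time $\tau=kt$, system (\ref{model}) becomes
\begin{equation}\label{fast}
r_i'=H_i(r,W):=W_ir_i-\sum_jl_{ij}r_j+\alpha_ir_i .
\end{equation}
Let $\mathcal{M}_\infty=\{(x,\dots,x):x\in\Sp\}$, and let $\mathcal{B}_\infty$ be its basin of attraction for (\ref{fast}) with $W=0$.

\begin{lemma}\label{lemB}
{\rm(i) (\cite{lageman,zhang})} $\mathcal{B}_\infty$ contains every configuration that lies in an open hemisphere.\\
{\rm(ii) (Theorem 13 of \cite{markdahl2018})} If $\mathcal{G}$ is undirected, then $\mathcal{B}_\infty$ has full measure.
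\end{lemma}

We use two standard forms of the invariant manifold theorem.

\begin{lemma}[\cite{fenichel,hps}]\label{lemF}
Let $r'=H(r,W)$ be a smooth family of vector fields on a compact manifold, with a finite-dimensional parameter $W$. Let $N$ be a compact manifold of equilibria for $W=0$. Assume that at each point of $N$ all eigenvalues of the linearization, apart from $\dim N$ zeros, have negative real parts. Fix a finite $q\ge2$. Then there are an open neighborhood $\mathcal{U}$ of $N$ and $C,c_0>0$ such that the following hold for small $W$.\\
{\rm(i)} The largest invariant set $N_W$ in $\mathcal{U}$ is the image of an embedding of $N$ which is jointly $C^q$ in the point and in $W$, and which is the inclusion for $W=0$.\\
{\rm(ii)} There is a $C^1$ submersion $\Pi:\mathcal{U}\to N_W$, equal to the identity on $N_W$, such that the solutions with $r^*(0)=\Pi(r(0))$ satisfy $\|r(\tau)-r^*(\tau)\|\le C\mathrm{e}^{-c_0\tau}\|r(0)-r^*(0)\|$ for $\tau\ge0$.
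\end{lemma}

\begin{lemma}[\cite{hps}]\label{lemH}
Let $N$ be a compact invariant submanifold of a smooth diffeomorphism $\Psi$ of a compact manifold, with a continuous invariant splitting $TN\oplus N^s\oplus N^u$ along $N$. Assume that $D\Psi^l$ grows at most polynomially on $TN$ as $l\to\pm\infty$, expands $N^u$ exponentially, and is $O(\lambda_0^l)$ on $N^s$ as $l\to+\infty$, all uniformly. Let $0<\lambda_0<\lambda<1$. Then $N$ has a neighborhood $\mathcal{N}$ such that the following hold for every $\Phi$ sufficiently $C^1$-close to $\Psi$.\\
{\rm(i)} The largest $\Phi$-invariant set in $\mathcal{N}$ is a $C^1$ manifold $N_\Phi$, which tends to $N$ in the $C^1$ sense as $\Phi\to\Psi$. It is asymptotically stable if $N^u=0$.\\
{\rm(ii)} The points $y$ whose forward orbits stay in $\mathcal{N}$ lie in a $C^1$ submanifold whose codimension is the rank of $N^u$. For each of them there is $y^*\in N_\Phi$ with $\|\Phi^l(y)-\Phi^l(y^*)\|=O(\lambda^l)$.
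\end{lemma}

\begin{lemma}[Funk, see \cite{groemer}]\label{lemFunk}
A continuous function on the two-dimensional sphere vanishes if it is even and has integral zero over every great circle, or if it is odd and has integral zero over every hemisphere.
\end{lemma}

\begin{definition}
A solution $r$ of (\ref{model}) achieves \emph{exponential frequency synchronization} with frequency $\omega\ge0$ if $\|r(t)-r^*(t)\|\to0$ exponentially for a solution $r^*$ of the following kind: either $\omega=0$ and $r^*$ is an equilibrium, or $\omega>0$ and every $r_i^*$ has least period $2\pi/\omega$. It achieves \emph{phase locking} if every $e_{ij}(t)$ converges.
\end{definition}

The problem is to decide whether large gains produce these two properties, and to find $\omega$.

\section{Frequency synchronization under strong coupling}
Since $\alpha_i$ is quadratic in the differences $r_i-r_j$, the linearization of (\ref{fast}) at a point of $\mathcal{M}_\infty$, for $W=0$, is $-L\otimes I_{n-1}$. By Lemmas \ref{lemL} and \ref{lemF}, an attracting invariant sphere exists for small $W$. The map
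$$\pi(r)=\frac{\sum_i\beta_ir_i}{\|\sum_i\beta_ir_i\|}$$
sends it diffeomorphically onto $\Sp$. Write the inverse as $r_i=h_i(x,W)$ and the motion on the sphere as $x'=G(x,W)$. The field $G$ is odd in $x$, because (\ref{fast}) is symmetric under $r\mapsto-r$ and the invariant sphere is locally unique.

For $W_i=\Omega_i/k$, denote the invariant sphere by $\mathcal{M}_k$ and its basin by $\mathcal{B}_k$. They are defined as soon as $k/\max_i\|\Omega_i\|$ exceeds a constant depending only on $\mathcal{G}$ and $n$. Every solution in $\mathcal{B}_k$ is exponentially asymptotic to a solution on $\mathcal{M}_k$, which obeys the \emph{collective equation}
$$\dot x=F_k(x):=kG(x,W).$$
We take $q$ in Lemma \ref{lemF} so large that the Taylor remainders below are bounded in the $C^2$ norm with respect to $x$. Two lemmas on $F_k$ and a description of $\mathcal{B}_k$ precede the main results.

\begin{lemma}\label{lem1}
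Let $W(\ep)$ and $\rho(x,\ep)\in\Sp^m$ be smooth, with $W(0)=0$ and $\rho_i(x,0)=x$. Assume that, for some integer $s\ge1$,
$$H_i(\rho(x,\ep),W(\ep))=\ep^sY_i(x)+O(\ep^{s+1}),\quad i=1,\dots,m,$$
and let $\bar Y=\sum_i\beta_iY_i$. Then $G(x,W(\ep))=\ep^s\bar Y(x)+O(\ep^{s+1})$. If moreover $\pi(\rho(x,\ep))=x$, then $h_i=\rho_i+\ep^s\xi_i+O(\ep^{s+1})$, where $\sum_jl_{ij}\xi_j=Y_i-\bar Y$ and $\sum_i\beta_i\xi_i=0$.
\end{lemma}
\begin{pf}
The map $x\mapsto\pi(\rho(x,\ep))$ is a diffeomorphism $O(\ep)$-close to the identity. Composing $\rho$ with its inverse preserves the hypothesis, so we may assume $\pi(\rho)=x$.

Suppose that $h-\rho=\ep^l\xi+O(\ep^{l+1})$ and $G=\ep^lY+O(\ep^{l+1})$ for some $1\le l\le s$. This is true for $l=1$. From $\|h_i\|=\|\rho_i\|=1$ we get $x^\T\xi_i=0$, and then $\pi(h)=\pi(\rho)=x$ gives $\sum_i\beta_i\xi_i=0$. The invariance of the sphere means that $D_xh_i\,G=H_i(h,W)$. The terms of order $\ep^l$ in this identity give
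$$Y=-\sum_jl_{ij}\xi_j+\begin{cases}0,&l<s,\\ Y_i,&l=s.\end{cases}$$
Multiply by $\beta_i$ and sum. If $l<s$, we obtain $Y=0$, and then $\xi=0$ by Lemma \ref{lemL}, so $l$ can be increased by one. If $l=s$, we obtain the assertion. \hfill$\Box$
\end{pf}

Let $\bar\Omega=\sum_i\beta_i\Omega_i$. By Lemma \ref{lemL}, there are unique matrices $\Theta_i$, all skew-symmetric, with
\begin{equation}\label{theta}
\sum_jl_{ij}\Theta_j=\Omega_i-\bar\Omega,\qquad\sum_i\beta_i\Theta_i=0 .
\end{equation}
Let $Q=-\sum_i\beta_i\Omega_i\Theta_i$.

\begin{lemma}\label{lem2}
For fixed frequency matrices and $\ep=1/k\to0$,
\begin{align}
h_i&=x+\ep\Theta_ix+O(\ep^2),\label{hexp}\\
F_k(x)&=P(x)(\bar\Omega-\ep Q)x+O(\ep^2).\label{Fexp}
\end{align}
Furthermore,
\begin{equation}\label{Qform}
x^\T Qx=\frac12\sum_{i,j}\beta_ia_{ij}\|(\Theta_i-\Theta_j)x\|^2 .
\end{equation}
\end{lemma}
\begin{pf}
Lemma \ref{lem1} with $\rho_i=x$, $s=1$ and $Y_i=\Omega_ix$ gives (\ref{hexp}). Differentiating $\pi$ and using $\beta^\T L=0$, we have
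$$G=\frac{P(x)\sum_i\beta_i(\ep\Omega_ih_i+\alpha_ih_i)}{\|\sum_i\beta_ih_i\|}.$$
By (\ref{hexp}), the denominator is $1+O(\ep^2)$, while $\alpha_i=O(\ep^2)$ and $P(x)h_i=O(\ep)$. This proves (\ref{Fexp}). With $u_i=\Theta_ix$, equation (\ref{theta}) gives
$$x^\T Qx=\sum_i\beta_i\big((\Omega_i-\bar\Omega)x\big)^\T u_i=\sum_{i,j}\beta_ia_{ij}(u_i-u_j)^\T u_i .$$
Since $\beta^\T L=0$ implies $\sum_{i,j}\beta_ia_{ij}(\|u_i\|^2-\|u_j\|^2)=0$, we obtain (\ref{Qform}). \hfill$\Box$
\end{pf}

\begin{proposition}\label{prop1}
Fix the frequency matrices.\\
{\rm(i)} Every compact subset of $\mathcal{B}_\infty$ lies in $\mathcal{B}_k$ for all large $k$.\\
{\rm(ii)} If $\mathcal{G}$ is undirected, the measure of $\mathcal{B}_k$ tends to $1$ as $k\to\infty$.\\
{\rm(iii)} If $\mathcal{G}$ is an undirected tree, or a complete graph with equal weights, then $\mathcal{B}_k$ has full measure for all large $k$.
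\end{proposition}
\begin{pf}
For $W=0$, each point of $\mathcal{B}_\infty$ reaches the open set $\mathcal{U}$ of Lemma \ref{lemF} in finite time. So do nearby points for small $W$. Thus $\mathcal{B}_\infty$ is open, and (i) follows by compactness. Assertion (ii) follows from (i) and Lemma \ref{lemB}.

For (iii), write (\ref{fast}) as $r'=-\nabla U+O(1/k)$ with $U=\sum_{i<j}a_{ij}e_{ij}$. The analytic function $U$ has finitely many critical values $c_l$. Let $\mathcal{C}_\delta$ be the open $\delta$-neighborhood of its critical set.

{\bf Claim}: for each $\delta>0$ and all large $k$, every solution eventually stays in $\mathcal{C}_{2\delta}$.

Outside $\mathcal{C}_\delta$ we have $\|\nabla U\|\ge g$ for some $g>0$. Hence, for large $k$, both $U'\le-g^2/2$ and $U'\le-g\|r'\|/3$ hold there. Choose $0<\eta<g\delta/6$ such that the bands $|U-c_l|\le\eta$ are disjoint. For large $k$, the derivative $U'$ is bounded above by a negative constant on the closure of the complement of these bands. A solution can therefore leave a band only downwards, never returns to it, and eventually stays in one band. After that time it must visit $\mathcal{C}_\delta$. It cannot then leave $\mathcal{C}_{2\delta}$, since this would lower $U$ by at least $g\delta/3>2\eta$. The claim follows.

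It remains to show that, for each part of the critical set other than $\mathcal{M}_\infty$, the solutions that stay near it form a null set. For signs $s_i=\pm1$, the sphere $\{(s_1x,\dots,s_mx)\}$ is critical. The Hessian of $U$ on a tangent vector $(s_i\xi_i)$ is
\begin{equation}\label{hess}
\sum_{i<j}a_{ij}s_is_j\|\xi_i-\xi_j\|^2 .
\end{equation}

On a tree, a leaf at a critical point is equal or opposite to its neighbor, and so exerts no force on it. By induction, these spheres form the whole critical set. The edge differences in (\ref{hess}) are independent variables. Hence the Hessian is nondegenerate normally to the sphere, and has a negative direction unless all signs agree.

On a complete graph, take $a_{ij}=1$ and let $R=\sum_ir_i$. A critical point with $R\ne0$ lies on one of these spheres with $d=\sum_is_i>0$. The form (\ref{hess}) equals $d\sum_is_i\|\xi_i\|^2-\|\sum_is_i\xi_i\|^2$. Its kernel is $\xi_1=\dots=\xi_m$, and it is negative on nonzero vectors supported at one node with $s_i=-1$.

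In both cases, Lemma \ref{lemH} applied to the time-one map shows that the solutions staying near such a sphere, other than $\mathcal{M}_\infty$, form a null set. Only the set $R=0$ of the complete graph remains. The divergence of (\ref{fast}) is then $(n-1)(m-\|R\|^2)$. The set of points whose forward orbits stay in $\|R\|^2\le m/2$ is mapped into itself while its volume is expanded exponentially, so it is null. Taking preimages under the flow at integer times completes the proof. \hfill$\Box$
\end{pf}

\subsection{The case of arbitrary frequency matrices}
Let $\bar Q$ be the orthogonal projection of $Q$, in the Frobenius inner product, onto the space of matrices commuting with $\bar\Omega$. Let $\sigma_1<\dots<\sigma_\mu$ be the distinct real parts of the eigenvalues of $\bar Q$, and let $\mathbf{R}^n=V_1\oplus\dots\oplus V_\mu$ be the corresponding spectral decomposition. Each $V_\nu$ is invariant under $\bar\Omega$. Put $\Sp_\nu=\Sp\cap V_\nu$.

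\begin{theorem}\label{thm1}
Fix the frequency matrices and a number $c>0$ smaller than every $\sigma_{\nu+1}-\sigma_\nu$. For all large $k$ there are disjoint compact invariant manifolds $\Gamma_1,\dots,\Gamma_\mu\subset\mathcal{M}_k$ with the following properties.\\
{\rm(i)} $\pi(\Gamma_\nu)\to\Sp_\nu$ in the $C^1$ sense as $k\to\infty$.\\
{\rm(ii)} For every solution $r$ in $\mathcal{B}_k$ there is a solution $r^*$ on some $\Gamma_\nu$ such that $\|r(t)-r^*(t)\|=O(\mathrm{e}^{-ct/k})$ as $t\to\infty$.\\
{\rm(iii)} $\Gamma_1$ is asymptotically stable, and $\nu=1$ for almost every $r(0)\in\mathcal{B}_k$.
\end{theorem}
\begin{pf}
Let $\ep=1/k$, and let $\mathbf{T}$ be the closure of $\{\mathrm{e}^{t\bar\Omega}:t\in\mathbf{R}\}$. This compact group commutes with $\bar Q$. If the theorem failed along a sequence $k\to\infty$, it would fail along a subsequence on which $\mathrm{e}^{k\bar\Omega}$ converges. So we may assume $\mathrm{e}^{k\bar\Omega}\to g\in\mathbf{T}$.

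{\bf Step 1}: a normal form. The operator $K\mapsto\bar\Omega K-K\bar\Omega$ is skew-adjoint, so $Q-\bar Q=\bar\Omega K-K\bar\Omega$ for some $K$. With $T=I+\ep K$,
$$T^{-1}(\bar\Omega-\ep Q)T=\bar\Omega-\ep\bar Q+O(\ep^2).$$
For any matrix $B$, the field $P(x)Bx$ has the flow $\mathrm{e}^{tB}x/\|\mathrm{e}^{tB}x\|$. Hence the substitution $x=Ty/\|Ty\|$ turns (\ref{Fexp}) into
\begin{equation}\label{normal}
\dot y=P(y)(\bar\Omega-\ep\bar Q)y+O(\ep^2).
\end{equation}
Let $\varphi^t$ be the flow of (\ref{normal}), and let $\psi^\theta$ be the flow of $-P(y)\bar Qy$. In the variables $z=\mathrm{e}^{-t\bar\Omega}y$ and $\theta=\ep t$, we have $dz/d\theta=-P(z)\bar Qz+O(\ep)$. The remainder is $O(\ep)$ in $C^1$ with respect to $z$, uniformly in time. By Gronwall's inequality,
\begin{equation}\label{close}
\varphi^t=\mathrm{e}^{t\bar\Omega}\psi^{\ep t}+O(\ep)\ \text{ in }C^1,\quad 0\le t\le k .
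\end{equation}
In particular, $\Phi=\varphi^k$ tends to $\Psi=g\psi^1$ in $C^1$.

{\bf Step 2}: the invariant manifolds. The map $\Psi$ is induced by the matrix $B=g\mathrm{e}^{-\bar Q}$, and
$$D\Psi^l(y)v=P(\Psi^l(y))B^lv/\|B^ly\| .$$
For $y\in\Sp_\nu$, the subspaces $P(y)V_j$ thus form an invariant splitting of the tangent space. On $P(y)V_j$ the growth is $\mathrm{e}^{(\sigma_\nu-\sigma_j)l}$ up to polynomial factors. Therefore Lemma \ref{lemH} applies to $\Sp_\nu$ with $\lambda=\mathrm{e}^{-c}$, and the unstable bundle is zero exactly when $\nu=1$.

Let $N_\nu$ be the resulting $\Phi$-invariant manifold. For $0\le t\le k$, the set $\varphi^t(N_\nu)$ is $\Phi$-invariant and, by (\ref{close}), close to $\Sp_\nu$. So it is contained in $N_\nu$, and $N_\nu$ is invariant under the flow. Let $\Gamma_\nu$ be the corresponding subset of $\mathcal{M}_k$. This proves (i).

{\bf Step 3}: every solution ends near some $\Sp_\nu$. On $V_\nu$, the matrix $\bar Q-\sigma_\nu I$ has purely imaginary spectrum. Its real Jordan form gives an inner product on $V_\nu$ with
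$$|\langle v,(\bar Q-\sigma_\nu I)v\rangle_*|\le\tfrac c4\|v\|_*^2 .$$
Averaging over $\mathbf{T}$ preserves this inequality and makes $\bar\Omega$ skew-adjoint. Declare the $V_\nu$ mutually orthogonal. Write $y=y_1+\dots+y_\mu$ with $y_j\in V_j$, and let
$$w_\nu=\|y_1+\dots+y_\nu\|_*^2/\|y\|_*^2,\qquad w_0=0,\quad w_\mu=1 .$$
These functions are homogeneous of degree zero, so the projection in (\ref{normal}) does not affect their derivatives. For $0<\nu<\mu$ and a constant $C>0$, we get
$$\dot w_\nu\ge2\ep\big(\sigma_{\nu+1}-\sigma_\nu-\tfrac c2\big)w_\nu(1-w_\nu)-C\ep^2\ge c\ep w_\nu(1-w_\nu)-C\ep^2 .$$
Let $\eta=4C\ep/c$, which is less than $1/2$ for large $k$. Then $\dot w_\nu\ge C\ep^2$ whenever $\eta\le w_\nu\le1-\eta$. So either $w_\nu<\eta$ for all $t\ge0$, or $w_\nu>1-\eta$ eventually. For the first $\nu$ of the second kind, $w_\nu-w_{\nu-1}>1-2\eta$ eventually. The solution then stays within $O(\sqrt\ep)$ of $\Sp_\nu$.

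{\bf Step 4}: conclusion. By Step 3 and Lemma \ref{lemH}, every solution of (\ref{normal}) approaches a solution on some $N_\nu$ at the rate $\mathrm{e}^{-ct/k}$ along the times $t=lk$. By (\ref{close}), the same holds for all times. The initial points with $\nu\ge2$ lie in a countable union of submanifolds of positive codimension, which is a null set. Every solution in $\mathcal{B}_k$ lies in $\mathcal{U}$ at some integer time, and the preimage of a null set under the submersion $\Pi$ is null. Hence Lemma \ref{lemF}(ii) transfers these statements, and the stability of $N_1$, to system (\ref{model}). \hfill$\Box$
\end{pf}

\begin{remark}
The order $1/k$ of the rate is exact. Since $\bar\Omega$ is skew-symmetric, (\ref{Fexp}) gives $\frac{d}{dt}\|x-\tilde x\|\ge-(C/k)\|x-\tilde x\|$ for two distinct solutions on $\mathcal{M}_k$. A larger gain gathers the oscillators faster but slows down the selection.
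\end{remark}

\subsection{The case of generic frequency matrices}
Suppose that $\bar\Omega$ has simple eigenvalues. Then $\mathbf{R}^n$ is the orthogonal sum of its minimal invariant subspaces, which we call \emph{modes}. They are $\lfloor n/2\rfloor$ planes $V$, rotating with frequencies $\omega(V)>0$, and for odd $n$ one axis, with $\omega(V)=0$. Define the \emph{cost} of a mode by
\begin{equation}\label{cost}
\sigma(V)=\frac1{2\dim V}\sum_{i,j}\beta_ia_{ij}\|(\Theta_i-\Theta_j)P_V\|_F^2,
\end{equation}
where $P_V$ is the orthogonal projector onto $V$ and $\|\cdot\|_F$ is the Frobenius norm. By (\ref{hexp}), $\sigma(V)/k^2$ is, to leading order, the mean of $\sum_i\beta_i\alpha_i$ over the mode. This sum is the dissipation term in the derivative of the total error function of \cite{zhang}.

\begin{theorem}\label{thm2}
Assume that $\bar\Omega$ has simple eigenvalues and that its modes have distinct costs. Let $V_*$ be the mode of least cost. For all large $k$, every solution in $\mathcal{B}_k$ achieves exponential frequency synchronization, and almost every such solution converges to the asymptotically stable set $\Gamma_1$. Moreover:\\
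{\rm(i)} if $V_*$ is the axis, then $\Gamma_1$ consists of two antipodal equilibria;\\
{\rm(ii)} if $V_*$ is a plane, then $\Gamma_1$ is one periodic orbit, whose frequency tends to $\omega(V_*)$ as $k\to\infty$;\\
{\rm(iii)} if $V_*$ is a plane and $\|(\Theta_i-\Theta_j)x\|$ is not constant on $\Sp\cap V_*$, then $e_{ij}(t)$ has no limit along any solution converging to $\Gamma_1$.
\end{theorem}
\begin{pf}
Since $\bar Q$ commutes with $\bar\Omega$, it preserves each mode $V$ and acts there as a linear combination of $I$ and $\bar\Omega$. Its eigenvalues on $V$ therefore have real part $\tr(P_V\bar Q)/\dim V$. The projector $P_V$ commutes with $\bar\Omega$, so $\tr(P_V\bar Q)=\tr(P_VQ)$. By (\ref{Qform}), the real part is $\sigma(V)$. Hence the spaces $V_\nu$ of Theorem \ref{thm1} are the modes in order of cost.

If $V_\nu$ is the axis, $\Gamma_\nu$ is an invariant set of two points. They are equilibria, and they are antipodal by symmetry and local uniqueness. If $V_\nu$ is a plane, $\pi(\Gamma_\nu)$ is an invariant closed curve. Its length tends to $2\pi$, and the speed on it tends uniformly to $\omega(V_\nu)$ by (\ref{Fexp}). So it is a periodic orbit whose frequency tends to $\omega(V_\nu)$. Each $h_i(\cdot,W)$ is $C^1$-close to the identity and thus injective, so all oscillators have the same least period. Theorem \ref{thm1} now gives everything except (iii).

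Finally, (\ref{hexp}) shows that on $\mathcal{M}_k$
\begin{equation}\label{eij}
k^2e_{ij}=\tfrac12\|(\Theta_i-\Theta_j)x\|^2+O(1/k).
\end{equation}
Under the hypothesis of (iii), $e_{ij}$ is therefore periodic and nonconstant on $\Gamma_1$ for large $k$. \hfill$\Box$
\end{pf}

Let $\mathcal{O}$ be the set of tuples $(\Omega_1,\dots,\Omega_m)$ with three properties: $\bar\Omega$ has simple eigenvalues; the modes have distinct costs; and, for all $i\ne j$, the function $\|(\Theta_i-\Theta_j)x\|$ is nonconstant on the unit circle of each planar mode.

\begin{lemma}\label{lem3}
If $\mathcal{G}$ has at least two root nodes, then $\mathcal{O}$ is open and has full Lebesgue measure.
\end{lemma}
\begin{pf}
Openness follows from the continuous dependence of the modes on $\bar\Omega$. By (\ref{theta}), we may use $\bar\Omega$ and $\Theta=(\Theta_i)$, subject to $\sum_i\beta_i\Theta_i=0$, as linear coordinates. Almost every $\bar\Omega$ has simple eigenvalues. Fix such a matrix. By Fubini's theorem, it suffices to show that the excluded $\Theta$ lie in the zero sets of finitely many nonzero quadratic forms. To test these forms we take $\Theta_i=\theta_iB$, with distinct real $\theta_i$ satisfying $\sum_i\beta_i\theta_i=0$.

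Of two different modes $V$ and $V'$, one is a plane, say $V$. Let $B$ generate the rotations of $V$ and vanish on $V^\perp$. Then $\sigma(V')=0$. A root node $i$ can be reached from another root node, so $\beta_ia_{ij}>0$ for some $j$, and $\sigma(V)>0$. Thus the form $\sigma(V)-\sigma(V')$ is nonzero.

Next let $v,w$ be an orthonormal basis of a planar mode. Since $n\ge3$, there is a skew-symmetric $B$ with $Bv\neq0$ and $Bw=0$. Thus the form $\|(\Theta_i-\Theta_j)v\|^2-\|(\Theta_i-\Theta_j)w\|^2$ is nonzero for $i\ne j$. \hfill$\Box$
\end{pf}

Theorem \ref{thm2}, Lemmas \ref{lemB} and \ref{lem3} and Proposition \ref{prop1} together give the first main result.

\begin{theorem}\label{thm3}
Let $n\ge3$ and let $\mathcal{G}$ have at least two root nodes. Fix frequency matrices in the open full-measure set $\mathcal{O}$, and fix $\delta>0$. For all sufficiently large $k$, almost every solution with
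\begin{equation}\label{cap}
v^\T r_i(0)\ge\delta,\quad i=1,\dots,m,\quad\text{for some }v\in\Sp
\end{equation}
achieves exponential frequency synchronization with one and the same frequency $\omega_k$. As $k\to\infty$, $\omega_k$ tends to the frequency of the mode that minimizes (\ref{cost}). If this mode is a plane, as it always is for even $n$, these solutions do not achieve phase locking.

Without (\ref{cap}), the same conclusions hold for almost every initial state if $\mathcal{G}$ is an undirected tree or a complete graph with equal weights. On any connected undirected graph, they hold outside a set of initial states whose measure tends to zero as $k\to\infty$.
\end{theorem}

\begin{remark}
For $n\ge4$, two root nodes are necessary. A unique root node receives no input, so it typically keeps $\lfloor n/2\rfloor$ incommensurate frequencies.
\end{remark}

\begin{remark}
Phase locking is restored in the finite-dimensional quantum version of the model \cite{lohe2010}. There $n$ is even and all $\Omega_i$ commute with an orthogonal complex structure $J$. Under the hypotheses of Theorem \ref{thm2}, the cycle $\mathrm{e}^{\theta J}\Gamma_1\subset\mathcal{M}_k$ attracts an open set, so it equals $\Gamma_1$. Hence $\Gamma_1$ is an orbit of $\mathrm{e}^{\theta J}$, and all $e_{ij}$ are constant on it. With two root nodes, the hypotheses hold for almost all tuples in this class, because the matrix $B$ used to separate the costs in Lemma \ref{lem3} commutes with $J$. The Hamiltonians need not commute with one another.
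\end{remark}

\subsection{The case of exceptional frequency matrices}
We now show that, without genericity, the collective motion is essentially arbitrary. In this subsection, a \emph{field} is a tangent vector field on $\Sp$, and $P=P(x)$. The group $O(n)$ acts on fields by $(g\cdot X)(x)=gX(g^\T x)$.

A \emph{pointed tree} is an unweighted undirected tree with a distinguished node $0$, the hub, and a skew-symmetric matrix $\Omega_i$ at every other node. Hold the hub at $x$, put $W_i=\ep\Omega_i$, and consider the equations $H_i=0$ for $i\ne0$. The Laplacian with row and column $0$ deleted is positive definite. By the implicit function theorem, for small $\ep$ there is a unique solution $\rho(x,\ep)$ near $(x,\dots,x)$ with $\rho_0=x$, and it is analytic. We call the force on the hub,
$$f(x,\ep)=\sum_ja_{0j}P\rho_j(x,\ep)=\sum_{l\ge1}\ep^lf_l(x),$$
the \emph{response} of the tree. Each $f_l$ is a polynomial field. Indeed, by (\ref{fast}), the coefficient of $\ep^l$ in $\sum_jl_{ij}\rho_j$ is a polynomial in the coefficients of $\rho$ of lower order.

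Gluing two pointed trees at their hubs adds their responses. Replacing every $\Omega_i$ by $tg\Omega_ig^\T$, with $t\in\mathbf{R}$ and $g\in O(n)$, replaces $f_l$ by $t^l\,g\cdot f_l$. Let $\mathcal{R}_l$ be the set of coefficients $f_l$ of all pointed trees. Let $\mathcal{R}_l^*$ be the corresponding set for stars centered at the hub.

The next lemma shows that unwanted terms can be cancelled exactly with unit weights. The idea is related to the averaging sets of \cite{seymour}.

\begin{lemma}\label{lem4}
Each $\mathcal{R}_l$ is an $O(n)$-invariant linear space. For any $X_l\in\mathcal{R}_l$, $1\le l\le N$, some pointed tree has $f_l=X_l$ for all $l\le N$. The same holds for $\mathcal{R}_l^*$ and stars.
\end{lemma}
\begin{pf}
Fix a response $f$ and let $\gamma(t,g)=(t\,g\cdot f_1,\dots,t^Ng\cdot f_N)$. Let $Z$ be the linear span of these vectors and $\Sigma$ the set of their finite sums. The space $Z$ is finite-dimensional, because the $f_l$ are polynomial. It contains all real multiples of $(0,\dots,f_l,\dots,0)$, as one sees by separating the powers of $t$. Every element of $\Sigma$ is realized by gluing. So it suffices to prove $\Sigma=Z$, and we may assume $Z\ne0$.

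Since $\gamma(0,g)=0$, the vectors $\partial_t\gamma(t,g)$ span $Z$. Choose a basis $\partial_t\gamma(t_a,g_a)$ among them. The inverse function theorem, applied to $\sum_a\gamma(t_a,g_a)$ as a function of the $t_a$, shows that $\Sigma$ contains a ball of $Z$. Let $z$ be its center and $\delta>0$ its radius.

The Haar average of $\gamma(t,g)$ over $g$ is zero. Indeed, an $O(n)$-invariant field vanishes, since $2xx^\T-I$ fixes $x$ and reverses the tangent vectors at $x$. Hence a linear functional that is nonnegative on all $\gamma(t,g)$ vanishes on $Z$. The convex cone generated by these vectors is therefore $Z$, and $-z=\sum_bc_b\gamma_b$ for finitely many of them, with $c_b\ge0$.

For each integer $p\ge1$, it follows that $\Sigma$ contains the ball of radius $p\delta$ centered at $pz+\sum_b\lfloor pc_b\rfloor\gamma_b$. These centers are bounded in $p$, so $\Sigma=Z$. All operations used preserve the class of stars. \hfill$\Box$
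\end{pf}

For the standard basis $\mathbf{e}_1,\dots,\mathbf{e}_n$, let $J_{ab}=\mathbf{e}_a\mathbf{e}_b^\T-\mathbf{e}_b\mathbf{e}_a^\T$. Comparing entries shows that, for every matrix $T$,
\begin{equation}\label{casimir}
\sum_{a<b}J_{ab}TJ_{ab}=T^\T-(\tr T)I .
\end{equation}
Also $J_{12}^2+J_{13}^2-J_{23}^2=-2\mathbf{e}_1\mathbf{e}_1^\T$. By conjugation, the squares of skew-symmetric matrices span all symmetric matrices. This is where $n\ge3$ is needed.

\begin{lemma}\label{lem5}
{\rm(i)} $PSx\in\mathcal{R}_2$ for every symmetric matrix $S$.\\
{\rm(ii)} If $X\in\mathcal{R}_s$ with $s\ge2$, and $\Omega$ is skew-symmetric, then
$$\mathcal{A}_\Omega X:=P\big(DX(x)\,\Omega x+\Omega X(x)\big)\in\mathcal{R}_{s+1}.$$
\end{lemma}
\begin{pf}
Take a pointed tree with response $f$, give its hub the matrix $\Omega$, and join that node to a new hub held at $x$. The position $y$ of the old hub solves $\ep\Omega y+P(y)x+f(y,\ep)=0$, and the new response is $Py$. Applying $P$ to the equation gives
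\begin{equation}\label{graft}
(x^\T y)Py=\ep P\Omega y+Pf(y,\ep),\qquad x^\T y=1-\tfrac12\|y-x\|^2 .
\end{equation}
For the tree consisting of the hub alone, $f=0$. Denote the solution by $y^0$. Then $y^0=x+\ep\Omega x+O(\ep^2)$ and $Py^0=\ep\Omega x+\ep^2P\Omega^2x+O(\ep^3)$. This proves (i).

For (ii), use Lemma \ref{lem4} to choose $f=\ep^sX+O(\ep^{s+2})$. Then $\eta=y-y^0$ is $O(\ep^s)$ by the implicit function theorem, and $x^\T\eta=O(\ep^{s+1})$ by the second identity in (\ref{graft}). Subtracting the equations for $y$ and $y^0$ gives
$$P\eta=\ep P\Omega\eta+\ep^sPX(y)+O(\ep^{s+2}).$$
Hence $\eta=\ep^sX(x)+O(\ep^{s+1})$. Substituting this and $y=x+\ep\Omega x+O(\ep^2)$ on the right, we get
$$Py-Py^0=\ep^sX+\ep^{s+1}\mathcal{A}_\Omega X+O(\ep^{s+2}).$$
So $\mathcal{A}_\Omega X$ is a difference of two elements of $\mathcal{R}_{s+1}$. \hfill$\Box$
\end{pf}

\begin{theorem}\label{thm4}
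Let $n\ge3$, and let $X\neq0$ be a polynomial field with $X(-x)=-X(x)$. There are an unweighted tree, say with $m$ nodes, frequency matrices and an integer $s$, all independent of $k$, such that
$$F_k=\frac1{mk^{s-1}}\big(X+O(1/k)\big)\ \text{ in }C^2\text{ as }k\to\infty .$$
For all large $k$, almost every solution of (\ref{model}) is exponentially asymptotic to a solution on $\mathcal{M}_k$.
\end{theorem}
\begin{pf}
Let $\mathcal{R}$ be the linear space of fields that belong to $\mathcal{R}_s$ for all sufficiently large $s$.

{\bf Claim 1}: $PSx\in\mathcal{R}$ for every symmetric $S$.

Differentiating $PSx=Sx-(x^\T Sx)x$ gives
$$\mathcal{A}_\Omega(PSx)=P(S\Omega+\Omega S)x-2(x^\T Sx)\Omega x .$$
Apply this with $\Omega=J_{ab}$ and the symmetric matrix $S_{ab}=SJ_{ab}-J_{ab}S$ in place of $S$:
$$\mathcal{A}_{J_{ab}}(PS_{ab}x)=P(SJ_{ab}^2-J_{ab}^2S)x-4(J_{ab}x)(J_{ab}x)^\T Sx .$$
By (\ref{casimir}), $\sum_{a<b}J_{ab}^2=(1-n)I$ and $\sum_{a<b}(J_{ab}x)(J_{ab}x)^\T=P$. So these fields add up to $-4PSx$. By Lemma \ref{lem5} and induction on $s$, all fields $PSx$ lie in every $\mathcal{R}_s$ with $s\ge2$.

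{\bf Claim 2}: $\mathcal{R}$ is closed under multiplication by even polynomials.

Let $Y\in\mathcal{R}$. For large $s$, the $O(n)$-orbit of $Y$ spans a finite-dimensional subspace of $\mathcal{R}_s$. Differentiating along the orbit shows that the field $DY\,\Omega x-\Omega Y$ belongs to $\mathcal{R}$. So does $\mathcal{A}_\Omega Y$, by Lemma \ref{lem5}. Their difference is $2P\Omega Y$. Thus $\mathcal{R}$ is closed under pointwise multiplication by the matrices $M_\Omega=P\Omega P$. For the symmetric matrix $T=M_\Omega^2$, identity (\ref{casimir}) gives
$$(\tr T)Y=TY-\sum_{a<b}M_{J_{ab}}TM_{J_{ab}}Y\in\mathcal{R}.$$
Since $\tr T=\tr\Omega^2-2x^\T\Omega^2x$, we get $(x^\T\Omega^2x)Y\in\mathcal{R}$. Hence $\mathcal{R}$ is closed under multiplication by every quadratic form, which proves the claim.

We may represent the components $X_a$ of $X$ by odd polynomials. Since $x^\T X=0$,
$$X=\sum_{a,b}X_a(x)x_b\,P(\mathbf{e}_a\mathbf{e}_b^\T+\mathbf{e}_b\mathbf{e}_a^\T)x .$$
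By the two claims, $X\in\mathcal{R}_s$ for some $s$. Lemma \ref{lem4} provides a pointed tree with response $f=\ep^sX+O(\ep^{s+1})$. Now release its hub and give it the zero matrix. At the configuration $\rho(x,\ep)$ we have $H_0=f$ and $H_i=0$ for $i\ne0$. Since $\beta_i=1/m$, Lemma \ref{lem1} gives the expansion of $F_k$. The last assertion follows from Proposition \ref{prop1}(iii). \hfill$\Box$
\end{pf}

For all-to-all coupling we obtain an approximate version.

\begin{theorem}\label{thm5}
Let $n\ge3$, let $X$ be an odd $C^1$ field, and let $\eta>0$. There is $m$ with the following property. On the complete graph with $a_{ij}=1/m$, there are frequency matrices with $\max_i\|\Omega_i\|/k$ arbitrarily small such that $\|bF_k-X\|_{C^1}<\eta$ for some number $b>0$.
\end{theorem}
\begin{pf}
For a small skew-symmetric $B$, let $y(B,x)$ be the solution near $x$ of $By+P(y)x=0$. The response of a star is the sum of $Py(\ep\Omega_i,x)$ over its leaves. Let $\mathcal{R}^*=\sum_l\mathcal{R}_l^*$.

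{\bf Step 1}. Let $J=J_{12}$ and $u=x_1^2+x_2^2$. We show that $u^lJx$ and $\nabla u^l$ belong to $\mathcal{R}^*$ for all $l$, where $\nabla$ is the gradient on $\Sp$. Put $y=y(\ep J,x)$, $\lambda=x^\T y$ and $z=\lambda^2+\ep^2$. From $y=(\lambda I-\ep J)^{-1}x$ we find
$$Py=\frac\ep zJx-\frac{\ep^2}{2\lambda z}\nabla u,\qquad z=1+\ep^2-\frac{\ep^2u}z .$$
Thus $1/z$ and $1/(\lambda z)$ are analytic functions of $v=\ep^2u$ and $w=\ep^2$ near the origin. At $w=0$ they equal $\mathrm{c}(v)$ and $(1-v\,\mathrm{c}(v))^{-3/2}$, where $\mathrm{c}=1+v\,\mathrm{c}^2$ is the Catalan series. Both series have positive coefficients. So the coefficients of $\ep^{2l}$ in $1/z$ and in $1/(\lambda z)$ are polynomials in $u$ of degree exactly $l$, and the assertion follows.

{\bf Step 2}. We show that $\mathcal{R}^*$ is $C^1$-dense among the odd fields. Otherwise the Hahn--Banach theorem gives a nonzero functional that annihilates $\mathcal{R}^*$ and all even fields. Smoothing it by convolution over $SO(n)$ gives a smooth odd field $Y\ne0$ which is $L^2$-orthogonal to $\mathcal{R}^*$.

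As $l\to\infty$, the normalized measures $u^ldx$ converge weakly to the uniform measure on the great circle $u=1$. By Step 1 and rotation invariance, the circulation of $Y$ and the integral of $\operatorname{div}Y$ therefore vanish on every great circle. On a great two-dimensional sphere, $\operatorname{div}Y$ is even. The scalar curl of the tangential part of $Y$ is odd there, and has integral zero over every hemisphere by Stokes' theorem. Both vanish by Lemma \ref{lemFunk}. Every tangent plane is tangent to such a sphere, so the one-form dual to $Y$ is closed. Hence $Y$ is the gradient of a harmonic function on $\Sp$, and $Y=0$. This is a contradiction.

{\bf Step 3}. By Step 2, we may assume $X=X_1+\dots+X_d\neq0$ with $X_l\in\mathcal{R}_l^*$. For each $l$, Lemma \ref{lem4} gives a star with leaf matrices $B_i$, $i\in I_l$, and response $\ep^lX_l+O(\ep^{l+1})$. Use all these leaves as the $m$ nodes. Put $s=d!$ and $W_i(\ep)=\ep^{s/l}B_i$ for $i\in I_l$.

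Let $\rho_i=y(W_i/\kappa,x)$, where $\kappa(x,\ep)=1+O(\ep)$ is determined by the implicit function theorem from $\kappa=\frac1m\sum_ix^\T\rho_i$. Then
$$\bar\rho:=\frac1m\sum_i\rho_i=\kappa x+\frac{\ep^s}mX+O(\ep^{s+1}).$$
Since $W_i\rho_i+\kappa P(\rho_i)x=0$, we have
$$H_i(\rho,W)=W_i\rho_i+P(\rho_i)\bar\rho=\frac{\ep^s}mX+O(\ep^{s+1}).$$
By Lemma \ref{lem1}, $m\ep^{-s}G\to X$ in $C^1$. Take $\Omega_i=kW_i(\ep)$ with small $\ep>0$. \hfill$\Box$
\end{pf}

We say that (\ref{model}) has a \emph{chaotic attractor} if there is a nonempty open set of initial states such that the time averages of almost every solution from it converge to one invariant measure of positive entropy. These solutions are not asymptotic to any almost periodic solution, since such a solution generates a measure of zero entropy. So they do not synchronize even to a countable family of frequencies.

\begin{theorem}\label{thm6}
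Let $n\ge4$.\\
{\rm(i)} There are an unweighted tree and fixed frequency matrices for which (\ref{model}) has a chaotic attractor for every sufficiently large $k$.\\
{\rm(ii)} There is a complete graph with equal weights on which chaotic attractors occur for arbitrarily large values of $k/\max_i\|\Omega_i\|$.\\
In both cases, for fixed $k$, the property persists under small changes of the frequency matrices.
\end{theorem}
\begin{pf}
We use three classical facts. The suspension of Plykin's map gives a smooth flow in a solid torus of $\mathbf{R}^3$ with a transitive hyperbolic attractor that has an unstable direction \cite{plykin,fisher}. Such attractors persist under $C^1$-small perturbations \cite{fisher}. For a $C^2$ flow, the time averages of almost every point in the basin converge to one measure, whose entropy equals the mean rate of unstable volume expansion and so is positive \cite{bowen}.

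Take the product of this flow with a linear contraction of $\mathbf{R}^{n-4}$. Place a trapping region in a chart inside an open hemisphere, cut the field off outside that region, and extend it to a smooth odd field $X_0$ on $\Sp$. Approximating $X_0$ in $C^1$ by a polynomial map, taking the odd part and multiplying by $P$, we obtain an odd polynomial field $X$ with such an attractor.

By Theorems \ref{thm4} and \ref{thm5}, a positive multiple of the $C^2$ field $F_k$ is as $C^1$-close to $X$ as required. Lemma \ref{lemF}(ii) transfers the statement on time averages to almost every point of an open subset of $\Sp^m$. The persistence follows because $F_k$ depends continuously, in $C^1$, on the matrices. \hfill$\Box$
\end{pf}

\begin{remark}
For $n\ge4$, the threshold in Theorem \ref{thm3} therefore cannot in general depend only on $\mathcal{G}$, $\delta$ and $\max_i\|\Omega_i\|$, even after a null set of matrices is discarded. The bound $n\ge4$ in Theorem \ref{thm6} is sharp for the collective motion. For $n=3$, the sphere $\mathcal{M}_k$ is two-dimensional, and every recurrent orbit on it is an equilibrium or is periodic by the Poincar\'e--Bendixson theorem.
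\end{remark}

\section{Examples}
The rule (\ref{cost}) can be evaluated by hand. Consider the undirected path on three nodes with $a_{12}=a$ and $a_{23}=b$. Let
$$\Omega_1=\bar\Omega+B,\qquad\Omega_2=\bar\Omega-B-C,\qquad\Omega_3=\bar\Omega+C .$$
By (\ref{theta}), $\Theta_1-\Theta_2=B/a$ and $\Theta_3-\Theta_2=C/b$, so
$$x^\T Qx=\frac{\|Bx\|^2}{3a}+\frac{\|Cx\|^2}{3b}.$$
By Theorem \ref{thm2} and Proposition \ref{prop1}(iii), the following statements hold for all large $k$ and almost every initial state.

First let $n=4$, $\bar\Omega=J_{12}+\sqrt2J_{34}$, $B=J_{12}$ and $C=J_{34}$. The two modes have costs $1/(3a)$ and $1/(3b)$. The common frequency tends to $1$ if $a>b$, and to $\sqrt2$ if $a<b$. In the classical model on an undirected graph, the common frequency does not depend on the weights at all.

Next let $n=3$, $\bar\Omega=B=J_{12}$ and $C=J_{13}$. The plane has cost $1/(3a)+1/(6b)$, and the axis has cost $1/(3b)$. If $a<2b$, all oscillators come to rest near one of the poles $\pm\mathbf{e}_3$. If $a>2b$, they circle near the equator with a common frequency close to $1$. In that case (\ref{eij}) shows that $k^2e_{23}$ keeps oscillating between values close to $0$ and $1/(2b^2)$, so there is frequency synchronization without phase locking.

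\section{Conclusions}
For $n\ge3$, generic frequency matrices and digraphs with at least two root nodes, sufficiently strong coupling gives exponential frequency synchronization in the basin of the collective motion. Almost every such solution selects the mode of least disagreement. For exceptional matrices on suitable trees, the collective motion approximates any odd polynomial vector field, and for $n\ge4$ it can be chaotic at every large gain. Two questions remain. Our thresholds for $k$ are not explicit, and their dependence on the number of oscillators has not been estimated. On general undirected graphs, we have shown only that the complement of the basin has small measure, and we do not know whether it is null.

\end{document}
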